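# STABLE CHATTERING AT AN ALGEBRAIC RATE FOR PROBLEMS WITH A FIRST ORDER STATE INEQUALITY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**

We treat smooth problems with one first order state constraint $\psi(t,x)\le 0$ and two controls. The controls enter linearly and range over a compact convex set with smooth, positively curved boundary. On a normal singular boundary arc satisfying strict first and second order conditions, a simple root of one scalar equation defines a critical time $t_*$. A solution which follows the arc up to $t_*$, and does not leave it at positive speed, is shown to have infinitely many boundary intervals. Their end points satisfy $t_n-t_*\sim Cn^{-2}$ with an explicit constant, and the rescaled excursions between them tend to a cycloid. This behavior persists under small smooth perturbations within the class, and it occurs near every critical time for suitable end conditions. Thus in each state dimension $N\ge2$ there is an open set of such problems in which solutions exist and none has a piecewise continuous control.

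**Table of Contents**

1. Introduction
2. Singular Boundary Arcs
3. Normality and Critical Times
4. A Basic Problem
5. An Imbedding Lemma
6. Bounds for a Minimizing Arc
7. The Limit Problem
8. Proof of Theorem 3.1
9. Proof of Theorem 3.2
10. An Auxiliary Lemma

## 1. Introduction

Consider arcs

$$a:\qquad x(t)\in\mathbb R^N,\qquad u(t)\in\mathbb R^2,\qquad t^0\le t\le t^1,$$

with $N\ge2$, with $u$ measurable, and with $(t,x(t))$ in an open set $\mathcal O$. An arc is *admissible* if

$$\dot x=f=f_0(t,x)+u^1f_1(t,x)+u^2f_2(t,x),\qquad u\in U,\qquad \psi(t,x)\le0. \tag{1}$$

A *solution* is an admissible arc which, subject to given end conditions, minimizes

$$I(a)=g(x(t^0),x(t^1))+\int_{t^0}^{t^1}L\,dt,\qquad L=L_0(t,x)+u^1L_1(t,x)+u^2L_2(t,x). \tag{2}$$

The data $f_i,L_i,\psi,g$ are of class $C^\infty$. The set $U$ is compact and convex, and its boundary is a smooth curve of positive curvature. Two problems with the same $U$ are *near* each other if their data are near in the $C^\infty$ topology. We put $\phi=\psi_t+\psi_xf$. The constraint is of first order where the rank condition $\phi_u\ne0$ holds.

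Russak [1] obtained second order necessary conditions for a normal solution under the rank condition, working in the class of piecewise continuous controls. Later second order theories, such as [2] and [3], assume that there are finitely many junction times. Robbins [4] showed that this can fail for a constraint of third order; see [5] for related results on chains of integrators. Without state constraints, infinitely many switchings occur in Fuller's problem [6], and Kupka [7] and Zelikin and Borisov [8] showed that this phenomenon survives perturbation. These examples are governed by self-similar models, whose switching times accumulate geometrically.

We show that finiteness fails stably for a single constraint of first order, and we find the law of accumulation. The simplest instance is

$$\text{minimize}\int_{t^0}^{t^1}\Big[\tfrac12w^2+y(1-t-\dot w)\Big]dt,\qquad \dot y^2+\dot w^2\le1,\qquad y\ge0, \tag{3}$$

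with zero end values. For suitable small $t^0<0<t^1$, every solution rests at the origin until $t=0$. It then leaves the boundary at infinitely many times

$$t_n\sim\frac{\pi^2}{18\,n^2}.$$

Theorem 3.1 gives the same law, with an explicit constant, for every solution that follows a singular boundary arc to a critical time and does not leave it at positive speed. Theorem 3.2 shows that such solutions exist and are stable. We know of no earlier stable example with infinitely many junctions for a first order constraint. Nor do we know of an earlier stable example of chattering at an algebraic rate for an ordinary control system.

The gain made by leaving the boundary comes from the bracket in Goh's condition [9]. Our method is to rescale the solution and identify a periodic limit whose period varies slowly. This idea is taken from the work of Müller [10] and Alberti and Müller [11] on singularly perturbed variational problems.

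## 2. Singular Boundary Arcs

Let $H=pf-L$. A *singular boundary extremal* is a smooth admissible arc $\bar a:\bar x(t),\bar u(t)$ with smooth multipliers $\bar p(t),\eta(t)$ such that

$$\psi=0,\qquad \bar u\in\operatorname{int}U,\qquad H_u=0,\qquad \dot{\bar p}=-H_x+\eta\psi_x .$$

We require that $f_u$ have rank two, that $\phi_u\neq0$, and that $\eta>0$ along $\bar a$.

For $u\in\mathbb R^2$, differentiate $H_u$ at $(t,\bar x,\bar p)$ along the unconstrained system $\dot x=H_p$, $\dot p=-H_x$ with control $u$. The result $D(t,u)$ is affine in $u$. Its linear part is skew symmetric, and its off-diagonal entry is the Poisson bracket of $H_{u^1}$ and $H_{u^2}$. Suppose that this bracket is not zero. Then $D(t,\cdot)$ has a unique zero $u_c(t)$. Since $D(t,\bar u)=-\eta\phi_u$, we have $u_c\neq\bar u$ and $\phi_u(u_c-\bar u)=0$. Write

$$u_c=\bar u+v_c\,e,\qquad |e|=1,\qquad v_c>0 .$$

The line $\bar u+\mathbb Re$ meets $\partial U$ at $\bar u+v_+e$ and $\bar u-v_-e$, where $v_\pm>0$. Put

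$$\theta(t)=v_+-v_c .$$

Thus $\theta\ge0$ exactly when $u_c\in U$.

Let $e'$ be the tangent vector to $\partial U$ at $\bar u+v_+e$ with $\phi_ue'=-1$. Define $k>0$ by writing $\partial U$ near that point as

$$\bar u+v_+e+\alpha e'-\big(\tfrac12k\alpha^2+O(\alpha^3)\big)e .$$

The same construction, applied to the chord $\{u\in U:\phi(t,x,u)=0\}$, extends $e$ and $e'$ to smooth functions of $(t,x)$ near $\bar a$.

The controls that keep an arc in the surface $\psi=0$ have the form $u_b(t,x)+ve(t,x)$ with $v$ scalar. They define the *boundary problem*, of which $\bar a$ is a singular extremal. Its generalized Legendre–Clebsch coefficient is

$$R=\frac{\partial}{\partial v}\frac{d^2}{dt^2}H_v .$$

Where $R\ne0$, the singular extremals of the boundary problem are the solutions of a smooth differential equation on the manifold $H_v=\frac d{dt}H_v=0$. The remaining component of $\bar p$ is fixed by $H_u=0$, and $\eta$ is fixed by the adjoint equation. Nearby problems therefore have nearby singular boundary extremals.

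## 3. Normality and Critical Times

Let $\delta\dot x=\mathsf A\,\delta x+\mathsf B\,\delta v$ be the linearization of the boundary problem along $\bar a$. It is a system of dimension $N-1$. We call $\bar a$ *normal at* $t_*$ if the vectors $(d/dt-\mathsf A)^i\mathsf B$, $i\ge0$, span $\mathbb R^{N-1}$ at $t_*$. The linearization is then controllable on every interval near $t_*$. For $N=2$ the condition always holds.

We call $t_*$ a *critical time* of $\bar a$ if $\bar a$ is defined near $t_*$ and normal at $t_*$, the Poisson bracket is not zero there, and

$$R(t_*)>0,\qquad \theta(t_*)=0,\qquad \sigma:=\dot\theta(t_*)>0 . \tag{4}$$

Thus $u_c$ enters $U$ transversally at $t_*$. A nearby singular boundary extremal, of the same or a nearby problem, has a critical time near $t_*$.

With all quantities evaluated at $t_*$, set

$$P=\frac{12\,\eta\,\sigma^{3/2}}{\pi\sqrt{2k}\,R\,v_+^3},\qquad \nu=1+\frac{v_+}{v_-},\qquad d=\frac P\nu,\qquad M=\frac d\pi\sqrt{\frac{2\sigma}k}. \tag{5}$$

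Define continuous functions $Y_*(s),W_*(s)$ of period $P$ as follows. On $[0,d]$ let $W_*=v_+(s-d/2)$, and let $Y_*$ be the cycloidal arch

$$s=\frac d{2\pi}(\varphi-\sin\varphi),\qquad Y_*=\frac M2(1-\cos\varphi),\qquad 0\le\varphi\le2\pi. \tag{6}$$

On $[d,P]$ let $Y_*=0$ and $W_*'=-v_-$.

**Theorem 3.1.** *Let $t_*\in(t^0,t^1)$ be a critical time of $\bar a$. Let $a_0$ be a solution which coincides with $\bar a$ on an interval ending at $t_*$, and suppose that*

$$\liminf_{T\to0+}\ T^{-1}\max_{t_*\le t\le t_*+T}|x_0(t)-\bar x(t)|=0. \tag{7}$$

*Then:*

*i) Just to the right of $t_*$, the set $\{t:\psi(t,x_0(t))=0\}$ consists of infinitely many disjoint closed intervals of positive length, which accumulate only at $t_*$.*

*ii) Their right end points $t_1>t_2>\cdots$ satisfy*

$$\lim_{n\to\infty}n^2(t_n-t_*)=\frac4{P^2}=\frac{\pi^2}{18}\,\frac{kR^2v_+^6}{\eta^2\sigma^3}. \tag{8}$$

*iii) With $\delta_n=t_n-t_*$ and $t=t_n+\delta_n^{3/2}s$, we have, locally uniformly in $s$,*

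$$-\delta_n^{-2}\psi(t,x_0(t))\to Y_*(s),\qquad \delta_n^{-3/2}\big(x_0(t)-\bar x(t)\big)\to W_*(s)\,f_ue .$$

*Moreover $|x_0(t)-\bar x(t)|=O((t-t_*)^{3/2})$ as $t\to t_*+$.*

We say that an arc *chatters at* $t_*$ if it follows a singular boundary extremal up to a critical time $t_*$ and has properties i)–iii). Its control has no right limit at $t_*$, even after a change on a null set, because $W_*$ is not linear.

**Theorem 3.2.**

*i) Suppose that a solution $a_0$ chatters at $t_*$. For every sufficiently near problem, every solution whose trajectory is uniformly near enough to $x_0$ chatters at a time near $t_*$.*

*ii) Let $t_*$ be a critical time of any singular boundary extremal $\bar a$. There is a neighborhood $\mathcal O'$ of $(t_*,\bar x(t_*))$ with the following property. Choose $t^0<t_*$ near enough to $t_*$, and then $t^1>t_*$ near enough to $t_*$. Then the problem of joining $\bar x(t^0)$ to $\bar x(t^1)$ in $\mathcal O'$ has a solution, and every solution chatters.*

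*iii) For these $\mathcal O',t^0,t^1$ there is a smooth $g$ such that the problem with free end points has a solution and every solution chatters. The same holds for all problems sufficiently near this one.*

In problem (3), the arc $y=w=0$ is the only singular boundary extremal. It has $\eta=1-t$, $\theta=t$ and $v_\pm=k=R=\sigma=1$, so $0$ is a critical time. On a short interval all arcs with zero end values lie in $\mathcal O'$. This gives the assertion made about (3).

If we adjoin the equations $\dot z^1=w$ and $\dot z^{i+1}=z^i$, then $0$ remains a critical time of the zero arc. Theorem 3.2 iii) therefore gives, for every $N\ge2$, a nonempty open set of problems that have solutions but no solution with piecewise continuous control.

## 4. A Basic Problem

Take $t_*=0$. Call an admissible arc *minimizing* if it minimizes $\int L\,dt$ among admissible arcs with the same end points. Every subarc of a solution is minimizing. This property is unchanged when a total derivative is added to $L$.

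**Lemma 4.1.** *There are time dependent coordinates $x=(y,w,z)$, $z\in\mathbb R^{N-2}$, in which $\bar x=0$, $y=-\psi$, the pair $v=(\dot y,\dot w)$ serves as control, and*

$$\dot z=G(t,w,z)+y\big(A(t,x)+B(t,x)\dot w\big),\qquad v\in\mathcal V(t,x). \tag{9}$$

*Up to a total derivative, $L$ equals*

$$\ell=V(t,w,z)+y\big(\eta(t,x)-b(t,x)\dot w\big). \tag{10}$$

*At $x=0$ the functions $G,V,V_w,V_z$ vanish, $V_{ww}=R$, $\eta(t,0)=\eta(t)$ and $b=\eta/v_c$. The sets $\mathcal V$ are affine images of $U$, depending smoothly on $(t,x)$, with $0$ in their interiors. Each meets the axis $\dot y=0$ in a segment $-v_-(t,x)\le\dot w\le v_+(t,x)$, and is tangent to the line $\dot w=v_+(t,x)$.*

**Proof.** Adjoin the variable $x^0$ with $\dot x^0=L$. For fixed $t$ consider the vector fields $X=(L_u,f_u)e$ and $X'=(L_u,f_u)e'$. They satisfy $X\psi=0$ and $X'\psi=-1$. In the surface $\psi=0$ choose a submanifold $S_t(z)$, with $S_t(0)=\bar x(t)$, which is transversal to $f_ue$. Introduce coordinates by

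$$(z^0,y,w,z)\mapsto\exp(yX')\exp(wX)\,(z^0,S_t(z)).$$

Then $y=-\psi$, $X'=\partial_y$, and $X=\partial_w$ on $y=0$. Also $z^0-x^0$ is a function of $(t,x)$.

The linear part of the affine map $u\mapsto(\dot y,\dot w)$ sends $e'$ to $(1,0)$ and $e$ to $(0,1+O(y))$. This gives the statements about $\mathcal V$. In $\dot z$ and $\dot z^0$, the coefficient of $\dot y$ is zero, and that of $\dot w$ vanishes on $y=0$. This gives (9) and a similar formula for $\dot z^0$.

Use $\dot z^0$ as integrand. Since $H_u=0$, the transformed costate is $(0,0,\bar q(t))$. Subtract from the integrand its value along $\bar a$ and the derivative of $\bar qz$. The result has the form (10), and the costate becomes zero. The adjoint equations now say that $V_w=V_z=0$ and $\eta(t,0)=\eta(t)$ at $x=0$. Direct differentiation gives $R=V_{ww}$ and $D=(\eta-b\dot w,\ b\dot y)$. Hence $v_c=\eta/b$. ∎

We work in a small region $|t|,|x|\le r_0$. The letters $c,C$ denote positive constants. Put $E=v_+(t,x)-\dot w$ and $\theta(t,x)=v_+-\eta/b$. Then

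$$\ell=V+yb(E-\theta),\qquad \theta=\sigma t+O(t^2+|x|). \tag{11}$$

Positive curvature gives $E\ge c\dot y^2$ on $\mathcal V$. Near $(0,v_+)$ the set $\mathcal V$ is described by

$$E\ge\tfrac12k(t,x)\dot y^2+O(|\dot y|^3). \tag{12}$$

The support function $h(t,x,\xi)$ of $\mathcal V$ satisfies $h\ge c|\xi|$. Comparing support functions gives

$$(1-\kappa)\mathcal V(t,x)\subset\mathcal V(t,\tilde x)\qquad\text{if } C|x-\tilde x|\le\kappa\le1. \tag{13}$$

Normality implies that, on any interval, with the coefficients taken at $x=0$,

$$\dot q=-qG_z,\quad qG_w=0\qquad\Longrightarrow\qquad q=0. \tag{14}$$

The second variation does not detect $t_*$. Indeed, for small $\dot w$ we have $\ell\ge c(w^2+y)-C|z|^2$. By (9) the last term is absorbed on a short interval. Hence $\bar a$ is a strict weak minimum between its end points on a short interval containing $t_*$.

We next obtain an estimate valid for all controls. Put

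$$r=|w|+y^{3/4},\qquad \rho=r^2+|t|y,\qquad t_+=\max(t,0).$$

Note that $|\dot z|\le C(|z|+r)$.

**Lemma 4.2.** *For a fixed small $\beta>0$, and $r_0$ small, every admissible arc satisfies*

$$\ell+\beta\frac d{dt}\big(y^{3/2}w\big)\ge c(\rho+yE)-C\big(t_+^3+|z|^2\big). \tag{15}$$

**Proof.** By (11),

$$\ell\ge c(w^2+yE+|t|y)-C(|z|^2+t_+y+y|x|).$$

Since $\dot y^2\le CE$,

$$\frac d{dt}(y^{3/2}w)=y^{3/2}(v_+-E)+\tfrac32y^{1/2}\dot yw\ge cy^{3/2}-C(yE+w^2).$$

Add a small multiple of the second inequality to the first. Young's inequality bounds $Ct_+y$ by a small multiple of $y^{3/2}$ plus $Ct_+^3$. Finally $y|x|\le Cy^{1/4}(y^{3/2}+w^2+|z|^2)$, and this is absorbed when $r_0$ is small. ∎

We use the nondegenerate maximum principle of [12], [13] in the following form. Let an arc be minimizing for smooth data, compact convex velocity sets and the constraint $y\ge0$. Suppose that at its end points there are velocities with $\dot y>0$ and with $\dot y<0$. Then there are a number $\lambda\ge0$, a function $p$ of bounded variation, and a measure $\mu\ge0$ carried by $\{y=0\}$, with the following properties on the open time interval, where $H=p\dot x-\lambda\ell$:

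- $dp=-H_x\,dt-(1,0,0)\,d\mu$.
- The control maximizes $H$ almost everywhere.
- The maximum $K(t)$ is Lipschitz, and $\dot K=H_t$.
- Either $\lambda>0$, or $p\neq0$ on a set of positive measure.

Write $p=(p_y,p_w,q)$ and $\xi=(\xi_y,\xi_w)=(p_y,\ p_w+y(\lambda b+qB))$. Then

$$\xi\cdot v=h(t,x,\xi),\qquad K=h+q(G+yA)-\lambda(V+y\eta). \tag{16}$$

With $\Delta=|\xi|+(\lambda+|q|)y$, the remaining equations are

$$\begin{aligned}
d\xi_y&=\big[\lambda(\eta-b\dot w)+O(\Delta+|q|)\big]dt-d\mu,\\
\dot p_w&=\lambda V_w-qG_w+O(\Delta),\\
\dot q&=\lambda V_z-qG_z+O(\Delta),\\
\dot K&=qG_t-\lambda V_t+O(\Delta).
\end{aligned} \tag{17}$$

Suppose that $\lambda=1$ and that $|x|+|\xi|+|q|$ is small. Integrate the first equation over an interval $J$ on which $y>0$, and integrate $b\dot w$ by parts. This yields

$$|J|\le C\sup_J(|w|+|\xi|). \tag{18}$$

## 5. An Imbedding Lemma

Both theorems will follow from the next statement, whose proof ends in Section 8.

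**Proposition 5.1.** *Fix $t'\in(-r_0,0)$. There are $T_0\in(0,|t'|/2)$ and $\varepsilon>0$ with the following property. Let $0<T\le T_0$, and let $a$ be minimizing on $[t',T]$ with*

$$x=0\ \text{ on }[t',-T_0],\qquad |x|\le\varepsilon T\ \text{ on }[-T_0,T]. \tag{19}$$

*Then $x=0$ on $[t',0]$, and $a$ chatters at $0$. The same $T_0,\varepsilon$ serve for all nearby problems and nearby singular boundary extremals, each taken in its own coordinates.*

We shall choose $T_0$ first and $\varepsilon$ second. Both choices are made in Lemma 6.1. They depend only on constants that are uniform for nearby problems and extremals.

**Lemma 5.2.** *Let $a$ be as in Proposition 5.1 and let $0\le\tau\le T$. Let $\tilde a$ be admissible on $[-T_0,\tau]$, with $\tilde x(\tau)=x(\tau)$ and $\tilde x(-T_0)=(0,0,z')$, where $z'$ is small. Then*

$$\int_{-T_0}^\tau\ell\,dt\le\int_{-T_0}^\tau\tilde\ell\,dt+C|z'|^2,$$

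*with $C$ independent of $T_0$.*

**Proof.** Continue $\tilde a$ backward to the time $t'/2$ with $y=w=0$. It arrives at a point $(0,0,z'')$ with $|z''|\le C|z'|$.

By normality there are $N-1$ smooth variations of $\dot w$ on $[t',t'/2]$ whose linearized effects on $(w,z)$ at $t'/2$ are independent. Their small linear combinations imbed $\bar a$ in a family of admissible boundary arcs. By the inverse function theorem, one of these ends at $(0,0,z'')$ and has $|x|\le C|z'|$.

On both added pieces $\ell=V=O(|z'|^2)$. The extended arc has the same end points as $a$ on $[t',\tau]$, and the inequality follows. ∎

Call a Lipschitz path $(y(t),w(t))$ with $y\geq 0$ *$\zeta$-admissible* if its velocity lies in $\mathcal V(t,y,w,z)$ for all $|z|\le\zeta$.

**Lemma 5.3.** *There is a constant $C_0$ with the following property. Let $(\hat t,\hat y,\hat w)$ and $\zeta\geq0$ be small, with $\hat y\ge0$, and let $\hat r,\hat\rho$ be the values of $r,\rho$ at this point. There are $\zeta$-admissible paths of duration $C_0\hat r$ from the point to $y=w=0$, and from $y=w=0$ to the point. On them $r\le C\hat r$, and for $|z|\le\zeta$,*

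$$\int\ell\,dt\le C(\hat\rho^{3/2}+\zeta^2).$$

**Proof.** Between the heights $\hat y$ and $0$, move for the time $\hat y^{3/4}$ with

$$\dot y=\mp\hat y^{1/4},\qquad \dot w=v_+(\hat t,0)-C'(\hat y^{1/2}+\hat r+\zeta).$$

Along this segment $v_+(t,x)=v_+(\hat t,0)+O(\hat r+\zeta)$. So (12) holds if $C'$ is large. Join the foot of the segment to the origin along $y=0$ at a fixed small speed, and rest at the origin for the remaining time. By (11), $\ell\le C(\hat\rho+\zeta^2)$ on the whole path. Finally $\hat r\le\hat\rho^{1/2}$. ∎

## 6. Bounds for a Minimizing Arc

Let $a$ be as in Proposition 5.1, and take its multipliers on $(t',T)$. On $(t',-T_0)$ the velocity is interior to $\mathcal V$, so $\xi=0$ there. By (14), (16) and (17), also $q=0$ and $K=0$ there.

From (16) and (17),

$$|\xi|\le C\big(|K|+|q||x|+\lambda(y+|x|^2)\big),\qquad |\dot q|+|\dot K|\le C(|q|+|K|+\lambda|x|).$$

If $\lambda=0$, Gronwall's inequality gives $p=0$, which is excluded. So we take $\lambda=1$, and then

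$$|q|+|K|\le C\int_{-T_0}^t|x|,\qquad |\xi|\le C\Big(y+|x|^2+\int_{-T_0}^t|x|\Big). \tag{20}$$

**Lemma 6.1.** *For suitable $T_0$ and $\varepsilon$, we have $x=0$ on $[t',0]$, and for $0\le t\le T/4$,*

$$\int_0^t(\rho+yE)\le Ct^4,\qquad r(t)^2+|z(t)|+\int_0^tr\le Ct^{5/2}. \tag{21}$$

**Proof.** Put $m(\tau)=\int_{-T_0}^\tau(\rho+yE)\,dt$. On $[-T_0,\tau]$ we have $|z|^2\le C(\int r)^2\le CT_0\,m(\tau)$.

For $0\le\tau\le T$, form a path which rests at $y=w=0$ and then joins $(y(\tau),w(\tau))$ as in Lemma 5.3. It fits into $[-T_0,\tau]$ if $\varepsilon$ is small. Solve (9) backward from $z(\tau)$. The solution is bounded by $\zeta=C(|z(\tau)|+r(\tau)^2)$, and we use this $\zeta$ in Lemma 5.3.

Combine Lemma 5.2 with (15), noting that $y^{3/2}|w|\le\rho^{3/2}$. For small $T_0$ the terms in $z$ are absorbed, and we obtain

$$m(\tau)\le C_1\big(\tau^4+\rho(\tau)^{3/2}\big). \tag{22}$$

By (18), (19) and (20), there is $T_1\in[T/2,T]$ with $y(T_1)=0$. Hence

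$$m(T_1)\le C(T_0+\varepsilon^3)T_1^3. \tag{23}$$

Wherever $m>2C_1\tau^4$, inequality (22) gives $m'\ge\rho\ge(m/2C_1)^{2/3}$. Thus $(m^{1/3})'\ge c_1>0$ there. For small $T_0$, the derivative of $(2C_1\tau^4)^{1/3}$ is less than $c_1$. So if $m>2C_1\tau^4$ at some point of $[0,T_1/2]$, this persists up to $T_1$, and $m(T_1)\ge(c_1T_1/2)^3$. That contradicts (23) for small $T_0$ and $\varepsilon$.

Thus $m(\tau)\le2C_1\tau^4$ on $[0,T/4]$. In particular $m(0)=0$, so $x=0$ for $t\le0$. The second estimate in (21) follows from the Schwarz inequality, since

$$w^2\le C\int_0^t|w|,\qquad y^{3/2}\le C\int_0^t(yE)^{1/2},\qquad |z|\le C\int_0^tr.\qquad ∎$$

From here on $\tau>0$ is small.

**Lemma 6.2.** *There is a constant $C_2$ with the following property. Let $\tau/2\le\tau_1<\tau_2\le2\tau$, and suppose that*

$$J=[\tau_1+C_0r(\tau_1),\ \tau_2-C_0r(\tau_2)]$$

*is not empty. Let $(\tilde y,\tilde w)$ be a $C_2\tau^{5/2}$-admissible path on $J$ which begins and ends at the origin and has $\int_J\tilde r\le\tau^{5/2}$. Then, with $\tilde\ell$ evaluated along some function $\tilde z$ satisfying $|\tilde z|\le C_2\tau^{5/2}$,*

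$$\int_{\tau_1}^{\tau_2}\ell\,dt\le\int_J\tilde\ell\,dt+C\big(\rho(\tau_1)^{3/2}+\rho(\tau_2)^{3/2}+\tau^5\big). \tag{24}$$

**Proof.** On $[-T_0,\tau_1]$ take the path $(1-\kappa)(y,w)$. Join its end to the origin by Lemma 5.3, follow the given path on $J$, and join the origin to $(y(\tau_2),w(\tau_2))$. Solve (9) backward from $z(\tau_2)$.

By (21), $|\tilde z|\le C_2\tau^{5/2}$, where $C_2$ depends neither on $\kappa$ nor on the $\zeta$ used in Lemma 5.3. Take $\zeta=C_2\tau^{5/2}$.

On $[-T_0,\tau_1]$ we have $|\tilde x-x|\le C(\kappa\tau+\tau^{5/2})$. By (13), this piece is admissible if $\kappa$ is a sufficiently large fixed multiple of $\tau^{5/2}$. On it, (10) gives $|\tilde\ell-\ell|\le C\kappa(|x|+\kappa)$, whose integral is $O(\tau^5)$ by (21). Lemma 5.2 now gives (24). ∎

**Lemma 6.3.** *For small $\tau$,*

$$\int_{|t-\tau|\le\tau^{3/2}}(\rho+yE)\,dt\le C\tau^{9/2}. \tag{25}$$

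**Proof.** For $\tau^{3/2}\le\delta\le\tau/2$, let $m_\tau(\delta)$ be the same integral over $|t-\tau|\le\delta$. Take $\tau_1=\tau-\delta$ and $\tau_2=\tau+\delta$.

If $J$ is empty, then $m_\tau'\ge c\delta^2$. Otherwise (15), together with (24) for the path at rest, gives

$$m_\tau\le C\big(\delta\tau^3+(m_\tau')^{3/2}\big).$$

Fix a small $\alpha>0$. Then fix $\Lambda\ge1$ so that $C\delta\tau^3\le\frac12\alpha\delta^3$ for $\delta\ge\Lambda\tau^{3/2}$. In this range, $m_\tau>\alpha\delta^3$ implies in either case that

$$m_\tau'\ge c\alpha^{2/3}\delta^2>3\alpha\delta^2.$$

So if $m_\tau>\alpha\delta^3$ at $\delta=\Lambda\tau^{3/2}$, the same holds at $\delta=\tau/2$. For small $\tau$ this contradicts (21). ∎

## 7. The Limit Problem

Put

$$Y_\tau(s)=\tau^{-2}y(\tau+\tau^{3/2}s),\qquad W_\tau(s)=\tau^{-3/2}w(\tau+\tau^{3/2}s).$$

Thus $\dot y=\tau^{1/2}Y_\tau'$ and $\dot w=W_\tau'$. In this section $b,k,R,v_\pm$, when written without arguments, are evaluated at $t=0$, $x=0$.

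**Lemma 7.1.** *Every sequence $\tau\to0+$ has a subsequence along which $(Y_\tau,W_\tau)$ converges locally uniformly to a translate of $(Y_*,W_*)$.*

**Proof.** *Step 1: compactness.* Apply (25) at times near $\tau$. On each unit interval, for small $\tau$,

$$\int\big(W_\tau^2+Y_\tau^{3/2}+Y_\tau E/\tau\big)ds\le C, \tag{26}$$

with $C$ independent of the interval. Since $E/\tau\ge cY_\tau'^2$, the functions $Y_\tau^{3/2}$ are bounded in $H^1$ there. The $W_\tau$ are uniformly Lipschitz. Hence a subsequence converges locally uniformly to a pair $(Y,W)$ which is bounded on $\mathbb R$, and $Y_\tau^{3/2}\to Y^{3/2}$ weakly in $H^1_{\rm loc}$.

The velocities converge weakly to $(0,W')$, which lies in $\mathcal V(0,0)$ by convexity. Also $\int Y_\tau E\,ds\to0$ on bounded intervals. Therefore, almost everywhere,

$$-v_-\le W'\le v_+,\qquad W'=v_+\ \text{ on }\{Y>0\}. \tag{27}$$

*Step 2: a lower bound.* Define

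$$F(s_1,s_2)=\int_{s_1}^{s_2}\Big[\tfrac R2W^2+b\big(\tfrac k2YY'^2-\sigma Y\big)\Big]ds,$$

where $YY'^2$ means $\frac49((Y^{3/2})')^2$. By (11) and (21),

$$\tau^{-3}\ell=\tfrac R2W_\tau^2+(b+o(1))Y_\tau E/\tau-b\sigma Y_\tau+o(1).$$

Given $\alpha>0$, (12) provides $\delta>0$ such that $E\ge(\frac k2-\alpha)\dot y^2$ when $|\dot y|\le\delta$ and $\tau$ is small. On a compact subset of $\{Y>0\}$, the measure of $\{|\dot y|>\delta\}$ tends to zero by (26). Removing that set does not change the weak limit of $Y_\tau^{1/2}Y_\tau'$.

We now use weak lower semicontinuity, exhaust $\{Y>0\}$ by compact sets, and note that $(Y^{3/2})'=0$ almost everywhere on $\{Y=0\}$. This gives

$$F(s_1,s_2)\le\liminf\int_{s_1}^{s_2}\tau^{-3}\ell\,ds. \tag{28}$$

*Step 3: an identity.* Call a component of $\{Y>0\}$ a *hop*. By (27) and the boundedness of $W$, the hops have bounded lengths. On a hop of length $l$,

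$$b\int\big(\tfrac k2YY'^2-\sigma Y\big)ds\ge-\gamma l^2,\qquad \gamma=\frac{b\sigma^{3/2}}{\pi\sqrt{2k}}. \tag{29}$$

Equality holds only for the arch (6) with $d$ replaced by $l$ and $M$ by $M_l=Ml/d$.

To see this, note that the integral is a strictly convex functional of the nonnegative function $Y^{3/2}\in H_0^1$. The arch satisfies $\frac k2YY'^2+\sigma Y=\sigma M_l$, and hence the Euler equation. The singular term in that equation is a multiple of $Y^{-1/2}$, which is integrable. So the arch is the unique minimizer. Its area is $\frac34M_ll$, and therefore its value is $-\frac12b\sigma M_ll=-\gamma l^2$.

Since $b=\eta/v_+$, formula (5) says that $\gamma=\nu Rv_+^2d/12$. Put

$$\omega=\frac{Rv_+^2d^2}{24},\qquad \Sigma(W)=\frac1{v_-}\Big(\frac R6W^3+\omega W\Big).$$

If $s_1<s_2$ are zeros of $Y$, then (27) gives

$$F(s_1,s_2)+\omega(s_2-s_1)+\big[\Sigma(W)\big]_{s_1}^{s_2}=Q(s_1,s_2), \tag{30}$$

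where

$$Q=\int_{\{Y=0\}}\Big(\frac R2W^2+\omega\Big)\Big(1+\frac{W'}{v_-}\Big)ds+\sum_i\Big[\frac{\nu Rv_+^2}{24}l_i(l_i-d)^2+\frac{\nu R}2\,\overline W_i^{\,2}l_i+Q_i\Big].$$

The integral and the sum are taken within $[s_1,s_2]$. Here $l_i$ is the length of the $i$th hop, $\overline W_i$ is the value of $W$ at its midpoint, and $Q_i$ is its excess in (29). Every term of $Q$ is nonnegative.

*Step 4: an upper bound.* For $l>0$ consider the following cycle. It starts at the origin and moves along $Y=0$ at speed $v_-$ to $W=-v_+l/2$. It then makes the optimal hop of length $l$, and returns along $Y=0$ at speed $v_-$ to the origin. Its duration is $\nu l$.

An interval of length $S\ge1$ is filled by $j=\lceil S/P\rceil$ such cycles with $l=S/(j\nu)$. Since $|l-d|\le d/j$, identity (30) shows that their total cost is at most $-\omega S+C/S$.

These cycles can be approximated by paths allowed in Lemma 6.2. Take a small $\alpha>0$. Replace each arch $Y$ by the Lipschitz function $\tilde Y=(Y-\alpha)_+$, and during the hop take

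$$\dot y=\tau^{1/2}\tilde Y',\qquad \dot w=v_+(\tau,0)-\tau\big(\tfrac k2\tilde Y'^2+\alpha\big).$$

Along the boundary use the speed $v_--\alpha$. Since $v_+(t,x)=v_+(\tau,0)+O(\tau^{3/2})$, condition (12) holds for small $\tau$. Decrease $l$ by $O(\alpha)$ so that the cycles fit, and rest at the origin for the time that remains. The path has $\int\tilde r\,dt=O(\tau^3)$. Its rescaled cost tends to that of the cycles as $\tau\to0$ and then $\alpha\to0$.

Let $r_i=|W(s_i)|+Y(s_i)^{3/4}$ and $S=s_2-s_1-C_0(r_1+r_2)$. From (24), (28) and the boundedness of $(Y,W)$, we obtain for $S\ge1$

$$F(s_1,s_2)+\omega(s_2-s_1)\le C/S+C(r_1+r_2). \tag{31}$$

*Step 5: identification.* By (30) and (31), $Q$ is finite on the whole line. We claim that there are zeros of $Y$ tending to $+\infty$, and others tending to $-\infty$, along which $W\to0$.

Suppose instead that $|W|\ge\delta>0$ at all zeros of $Y$ on some half line. There $W'=v_+$ wherever $|W|<\delta$, so $W$ crosses this band at most once. Thus $|W|\ge\delta$ on a smaller half line. Finiteness of $Q$ then shows that the hops on that half line have finite total length, and that $1+W'/v_-$ is integrable on it. This contradicts the boundedness of $W$.

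Using these zeros in (30) and (31) gives $Q=0$ on the whole line. Hence every hop has length $d$, has $\overline W_i=0$, and is the arch (6). Between hops, $W'=-v_-$. Since $W$ is bounded, $(Y,W)$ is a translate of $(Y_*,W_*)$. ∎

## 8. Proof of Theorem 3.1

Uniform convergence does not by itself determine the contact set of $a$. There might be additional small excursions, or the arc might fail to touch the boundary. We exclude both possibilities with the multipliers.

By Lemma 7.1, (20) and (21), as $t\to0+$,

$$y=O(t^2),\qquad w=O(t^{3/2}),\qquad |z|+|q|=O(t^{5/2}),\qquad \xi=O(t^2). \tag{32}$$

Consider the Lipschitz function $Z=K-v_+(t,x)p_w+V$. From (16), (17) and (32),

$$Z=(h-v_+\xi_w)+yb\theta+O(t^4),\qquad \dot Z=-RwE+O(t^2). \tag{33}$$

Here $h-v_+\xi_w\ge0$, because $(0,v_+)\in\mathcal V$.

Take a sequence along which $(Y_\tau,W_\tau)\to(Y,W)$ as in Lemma 7.1. Let $s_1$ and $s_1+P$ be consecutive maximum points of $Y$, and let $J_0$ be the interval between them on which $Y=0$. By (33), uniformly for $s_1\le s\le s_1+P$,

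$$\tau^{-3}Z\ge b\sigma M-R\int_{s_1}^sW(v_+-W')\,ds-o(1).$$

Now $b\sigma M=2\gamma d=4\nu\omega$. The subtracted term is largest at the midpoint of $J_0$, where it equals $\nu Rv_+^2d^2/8=3\nu\omega$. Hence $\tau^{-3}Z\ge\frac14b\sigma M-o(1)$. Using (33) again, we find for small $\tau$ that

$$h>v_+\xi_w\qquad\text{at all points of }[s_1,s_1+P]\text{ where } Y_\tau\le M/8.$$

By Lemma 10.1 below, $y$ has no positive local maximum at such a point.

All zeros of $Y_\tau$ in $[s_1,s_1+P]$ lie within $o(1)$ of $J_0$. Between any two of them, therefore, $Y_\tau=o(1)$. It follows that these zeros form a connected set.

Each fixed subinterval of $J_0$ contains a zero of $Y_\tau$ for small $\tau$. Otherwise, since $W'=-v_-$ there, the first equation of (17) would make $\xi_y$ increase by at least $c\tau^{3/2}$. This is contrary to (32). So the zeros form one closed interval, whose ends converge to those of $J_0$.

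This conclusion holds along a subsequence of every sequence $\tau\to0+$, and for every period of the limit. Statement i) of Theorem 3.1 follows. Taking $\tau=t_n$ forces the limit to be $(Y_*,W_*)$ itself. Together with (32), this gives iii). It also gives

$$(t_n-t_{n+1})\,t_n^{-3/2}\to P.$$

Hence $t_{n+1}^{-1/2}-t_n^{-1/2}\to P/2$, and (8) follows. Proposition 5.1 is proved.

Finally, (7) implies (19) for some small $T$. This proves Theorem 3.1. ∎

## 9. Proof of Theorem 3.2

**Lemma 9.1.** *Let $t'\in(-r_0,0)$, and let problems $\mathcal P_j$ converge to the given problem. Let $a_j$ be minimizing for $\mathcal P_j$ on $[t',0]$, with $x_j\to\bar x$ uniformly. For each small $\delta>0$ and all large $j$, the arc $a_j$ coincides on $J_\delta=[t'+\delta,-\delta]$ with a singular boundary extremal $\hat a_j$ of $\mathcal P_j$. These extremals extend past $0$ and converge smoothly, with their multipliers, to $\bar a$.*

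**Proof.** Choose singular boundary extremals of $\mathcal P_j$ converging to $\bar a$, as in Section 2. Use the coordinates of Lemma 4.1 about them. Then $x_j\to0$ uniformly. Normalize the multipliers of $a_j$ by

$$\lambda_j+\sup(|\xi_j|+|q_j|)=1.$$

By (17), the functions $p_w,q,K$ are uniformly Lipschitz, and $\xi_y$ has uniformly bounded variation. Along a subsequence, $\xi_j$ therefore converges in $L^1$. The velocities tend weakly to zero, so

$$\int h\,dt=\int\xi_j\cdot v_j\,dt\to0.$$

By (16), $h=K_j+o(1)$ uniformly. Hence $\xi_j\to0$ uniformly. Any limit of $q_j$ then satisfies the equations in (14), and so is zero. We may therefore take $\lambda_j=1$, with $\xi_j,q_j\to0$ uniformly.

By Lemma 10.1, $y_j$ has no positive local maximum in $J_{\delta/4}$ for large $j$. By (18), the intervals on which $y_j>0$ have lengths tending to zero. Thus $y_j=0$ on $J_{\delta/2}$.

On that interval $\xi_w\dot w=h\ge c|\xi|$, so $|\xi|\le C|\xi_w|$. Also $\dot w=v_+$ where $\xi_w>0$, and $\dot w=-v_-$ where $\xi_w<0$. With $\chi=V_w-qG_w$, equations (17) give

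$$\dot\xi_w=\chi+\vartheta\,\xi_w,\qquad \dot\chi=R\dot w+o(1),$$

where $\vartheta$ is bounded.

On a component of $\{\xi_w>0\}$ we have $\dot\chi\ge c$. Since $\chi\to0$ uniformly, the component has length $o(1)$. Moreover, the derivative of $\xi_w\exp(-\int\vartheta)$ has the sign of the increasing function $\chi$. So $\xi_w$ cannot vanish at both ends of the component, which must then reach an end of $J_{\delta/2}$. The same argument applies to $\{\xi_w<0\}$.

Hence $\xi=0$ on $J_\delta$ for large $j$, and there

$$y=0,\qquad V_w=qG_w,\qquad \dot z=G,\qquad \dot q=V_z-qG_z. \tag{34}$$

These are the equations of the singular boundary extremals. Since $R>0$, the second determines $w$ as a smooth function of $(t,z,q)$. The last assertion follows from $(z_j,q_j)\to0$. ∎

**Proof of i).** Let $a_0=\bar a$ on $[t',0]$. Let $a_j$ be solutions of problems converging to the given one, with $x_j\to x_0$ uniformly. Take $T_0,\varepsilon$ from Proposition 5.1 for the initial time $t'/2$. Since $x_0=O(t^{3/2})$, there is $T\le T_0$ with $|x_0|\le\varepsilon T/2$ on $[0,2T]$.

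Apply Lemma 9.1 with $\delta<T_0/2$. The critical times of $\hat a_j$ tend to $0$. For large $j$, the arc $a_j$ satisfies (19) in the coordinates belonging to $\hat a_j$. Hence it chatters.

**Proof of ii).** Let $\mathcal O'=\{|t|<r_0,\ |x|<r_0\}$, let $t^1=T\le|t^0|$, and put

$$\mathcal J=|x(t^0)|^2+|x(T)|^2+\int_{t^0}^T\ell\,dt.$$

For every admissible arc, $\sup|z|^2\le C(|z(t^0)|^2+|t^0|\int\rho)$. If $|t^0|$ is small, (15) therefore gives

$$\mathcal J\ge c\Big(|x(t^0)|^2+\int\rho\,dt\Big)-CT^4.$$

Fix such a $t^0$ and let $T$ be small. The velocities are bounded, so every arc with $|x|\le r_0$ and $\mathcal J\le0$ satisfies

$$\|w\|_{L^2}+\sup|z|\le CT^2,\qquad \sup|x|\le CT^{4/3}. \tag{35}$$

The arc $\bar a$ has $\mathcal J=0$. Since $f$ and $L$ are affine in $u$, and $U$ is compact and convex, $\mathcal J$ attains its minimum over the arcs with $|x|\le r_0$. This holds both with zero end values and with free ends. By (35) the minimizers lie in $\mathcal O'$. We show that they chatter in both cases.

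Take $T_0,\varepsilon$ from Proposition 5.1 for the initial time $t^0/2$. By (35) and Lemma 9.1, for small $T$ each minimizer coincides on $[3t^0/4,-T_0/2]$ with a solution $\hat a$ of (34) for which $q$ is small.

By (34) and (35), the functions $qG_w(t,0,0)$ and $\dot q+qG_z(t,0,0)$ are $O(T^2)$ in $L^2$ on this interval. Variation of constants and (14) give $q=O(T^2)$. So $\hat a$ and its multipliers differ from those of $\bar a$ by $O(T^2)$, and its critical time $\hat t_*$ is $O(T^2)$.

Consequently $|x-\hat x|=O(T^{4/3})=o(T-\hat t_*)$. Proposition 5.1, applied about $\hat a$, shows that the minimizer chatters.

**Proof of iii).** Choose $g$ so that $I=\mathcal J$. The unperturbed problem has just been treated. Let problems $\mathcal P_j$ converge to it.

Given a solution of the unperturbed problem, replace $(y,w)$ by $(1-\kappa)(y,w)+(\kappa^2,0)$, and solve (9) from the same initial value. By (13) and (35), the new arc is admissible for small $\kappa>0$, and it has $y\ge\kappa^2$. Its control and initial point therefore give an admissible arc of $\mathcal P_j$ for large $j$.

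It follows that $\mathcal P_j$ has minimizers among the arcs with $|x|\le r_0$. It also follows, on letting $\kappa\to0$, that the upper limit of their values is at most the unperturbed minimum.

By compactness, every sequence of these minimizers has a subsequence converging uniformly to a solution of the unperturbed problem. For large $j$ they therefore lie in $\mathcal O'$, and they chatter by i). ∎

## 10. An Auxiliary Lemma

**Lemma 10.1.** *There is $c>0$ with the following properties. Let (16) and (17) hold with $\lambda=1$. Let $y$ have a positive local maximum at $\hat t$, and let $|x|+|\xi|+|q|\le\alpha$ near $\hat t$.*

*a) If $\alpha\le c$, then $h=v_+\xi_w$ at $\hat t$.*

*b) If $\theta(\hat t,0)\le-\delta$ with $0<\delta\le1$, then $\alpha>c\delta$.*

**Proof.** Near $\hat t$ the measure $\mu$ vanishes, so $\xi$ is Lipschitz. From (16) and (17),

$$\dot\xi_y=\eta-b\dot w+O(\alpha),\qquad \dot\xi_w=b\dot y+O(\alpha),\qquad \dot h=\eta\dot y+O(\alpha). \tag{36}$$

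Suppose first that $\xi(\hat t)\ne0$. Then $v=h_\xi(t,x,\xi)$ is continuous near $\hat t$, and $\dot y(\hat t)=0$. Thus $v(\hat t)$ is $(0,v_+)$ or $(0,-v_-)$. By positive curvature, the first component of $h_\xi$ is strictly increasing in $\xi_y$ when $\xi_w\ne0$ is fixed.

If $v(\hat t)=(0,-v_-)$, then $\xi_w<0$. Write the outer normal to $\mathcal V(t,x)$ at $(0,-v_-)$ as $-(\varsigma(t,x),1)$, where $\varsigma$ is smooth. Near $\hat t$, the sign of $\dot y$ is that of $\xi_y-\varsigma\xi_w$. This function vanishes at $\hat t$. By (36), its derivative near $\hat t$ is $\eta+bv_-+O(\alpha)+o(1)$, which is positive for small $\alpha$. Then $\dot y>0$ just after $\hat t$, which is impossible.

So for small $\alpha$, either $\xi(\hat t)=0$ or $v(\hat t)=(0,v_+)$. In both cases $h=v_+\xi_w$. This proves a).

For b), suppose that $\alpha\le c\delta$ with $c$ small. Near $\hat t$,

$$\dot\xi_y=b(E-\theta)+O(\alpha)\ge c'\delta,$$

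where $c'>0$ does not depend on $c$.

If $\xi(\hat t)\ne0$, then $v(\hat t)=(0,v_+)$. Hence $\xi_y(\hat t)=0$, $\xi_w(\hat t)>0$, and $\dot y$ has the sign of $\xi_y$ nearby. Again $\dot y>0$ just after $\hat t$, which is impossible.

If $\xi(\hat t)=0$, then just after $\hat t$ we have $h\ge c''|\xi_y|\ge c''c'\delta\,(t-\hat t)$. On the other hand, the last equation of (36) and the inequality $y(t)\le y(\hat t)$ give

$$h\le C\alpha(t-\hat t)+O\big((t-\hat t)^2\big).$$

These bounds are incompatible when $c$ is small. ∎

This completes the proofs of Theorems 3.1 and 3.2.
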